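\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\xvec}{{\bf x}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\vvec}{{\bf v}}
\newcommand{\Maj}{\textit{Maj}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{On the Number of Nodes in a Random Forest with Few Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how large the trees must be when the majority
function of $n$ variables is represented, without error, by the majority vote of
a small number $T$ of decision trees.
As a main result, we show that the optimal tree size is
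$2^{\,n-(2/\pi+o(1))T^2}/\sqrt{n}$ when $T\to\infty$ and $T=o(\sqrt n)$.
We also show that $\Theta(\sqrt n)$ trees are necessary and sufficient to bring
the size down to $2^{\rho n}$, for every fixed $\rho$ with $1/2<\rho<1$.
The exponent $n-(2/\pi+o(1))T^2$ also gives the cost of reducing a general
bag of $n$ trees to $T$ trees.
The construction uses a hat guessing strategy to decide which variables to leave
unread. Such adaptivity is necessary: trees that read fixed sets of variables
can save only $\Theta(T^{3/2})$ queries, instead of $\Theta(T^2)$.
\end{abstract}

\section{Introduction}

A random forest \cite{breiman01} classifies a sample by letting a bag of
decision trees vote on it.
The number of trees is one of its basic parameters, and its effect on accuracy
has been examined empirically \cite{oshiro12}.
Since a forest with few trees is easier to inspect, there has also been interest
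in replacing a forest by an equivalent one with fewer trees.
For example, Vidal and Schiffer showed that turning a forest into a single tree
may multiply the depth by the number of trees \cite{vidal20}, and
Komusiewicz et al.\ showed that it may increase the size exponentially
\cite{komusiewicz23}.

In circuit complexity, a related line of work expresses the majority function of
$n$ variables as a majority of majorities of fan-in at most $k$.
Kulikov and Podolskii \cite{kulikov19} and Engels et al.\ \cite{engels20} proved
polynomial lower bounds on $k$, and Hrube\v{s} et al.\ proved $k\ge n/2-o(n)$
for unweighted gates \cite{hrubes19}.
Amano and Yoshida gave a construction with $k=n-2$ \cite{amano18}, and Posobin
gave one with $k=2n/3+4$ \cite{posobin17}.
Lecomte et al.\ studied the variant in which both the inner functions and the
combining function are arbitrary \cite{lecomte22}.

For forests, Kumano and Akutsu proved that representing the majority function by
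$T$ trees takes $\Omega((2^n/\sqrt n)^{2/(T+1)})$ nodes \cite{kumano22}.
Akutsu, Melkman and Takasu gave an upper bound of $O(n^{c+1})$ nodes per tree
for $T=n-2c$ with constant $c$ \cite{akutsu23}.
They asked for the gap between the two bounds to be narrowed when $c$ is not a
constant.
The gap is especially wide when $T$ is small.
The lower bound would allow the exponent $n$ to be \emph{divided} by about
$T/2$, whereas the trees of \cite{akutsu23} begin by branching on $n-T$
variables, so that at most $T$ is \emph{subtracted} from the exponent.

The purpose of this paper is to close this gap for $T=o(\sqrt n)$,
where neither bound turns out to be the truth.
We show that, as $T$ grows in this range, the optimal depth and size of the
trees are
\[
n-\Bigl(\frac2\pi+o(1)\Bigr)T^2
\qquad\mbox{and}\qquad
\frac{2^{\,n-(2/\pi+o(1))T^2}}{\sqrt n},
\]
respectively (Theorem~\ref{thm:main}).
For constant $T$ the optimal size is $\Theta(2^n/\sqrt n)$, as for a single tree.
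For every fixed $\rho\in(1/2,1)$, the least number of trees that permits depth
$\rho n$, or size $2^{\rho n}$, is $\Theta(\sqrt n)$ (Theorem~\ref{thm:half}).
We then consider a general bag of $n$ trees with $s$ leaves each.
It can be reduced without error to $T$ trees with $s^{\,n-(2/\pi+o(1))T^2}$
leaves, and this is optimal up to a factor $O(\sqrt n)$ when $s$ is a power of
two (Theorem~\ref{thm:general}).
Finally, if each tree must read a fixed set of variables, as a gate of a circuit
does, then $T^2$ is replaced by $T^{3/2}$ and $\sqrt n$ by $n^{2/3}$
(Theorem~\ref{thm:oblivious}).

The lower bound in the main result is a short application of the discriminator
method of Hajnal et al.\ \cite{hajnal93} to the two middle layers of the cube.
These layers were used for similar purposes in \cite{kulikov19,posobin17}.
Our main contribution is that this averaging bound, including its constant, is
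attained by a bag that is correct on every input.

\section{Preliminaries}

We use the model of \cite{akutsu23}.
Throughout, $n=2m-1$ and $T$ are odd.
The \emph{weight} $|\xvec|$ of a binary vector is its number of 1's, and
$[\,\cdot\,]$ is 1 if the enclosed condition holds and 0 otherwise.
Thus $\Maj(\xvec)=[\,|\xvec|\ge m\,]$.

\begin{definition}
A \emph{decision tree} is a rooted binary tree in which each internal node
queries one Boolean variable and each leaf is labeled 0 or 1.
We may assume that no variable is queried twice on a path.
The \emph{size} of the tree is its number of nodes, and its \emph{depth} is the
largest number of queries on a path.
A tree on $N$ variables \emph{skips $f$} if its depth is at most $N-f$.
It is \emph{oblivious} if all paths query the same set of variables.
\end{definition}

\begin{definition}
A \emph{bag} of $T$ trees outputs 1 if at least $(T+1)/2$ of its trees do, and
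0 otherwise.
We denote by $S(n,T)$ the least $s$ such that $\Maj$ is represented by a bag of
$T$ trees of size at most $s$.
We define $D(n,T)$ in the same way for depth, and $D^{\rm obl}(n,T)$ for the
depth of oblivious trees.
\end{definition}

These quantities are nonincreasing in $T$, because the two constant trees can be
added to any bag.
Upper bounds on depth give upper bounds on size as follows.

\begin{proposition}\label{prop:prune}
If $D(n,T)\le n-f$ for an integer $f\ge0$, then
$S(n,T)=O((f+1)^{3/2}\,2^{n-f}/\sqrt n)$.
\end{proposition}
\begin{proof}
As soon as a path has seen $m$ equal values, end it in a leaf labeled with that
value. A vote can change only to the correct answer, so the bag still represents
$\Maj$.
An internal node now has depth $n-i$ for some $f<i\le n$, and the number of 1's
seen on the way to it lies between $m-i$ and $m-1$.
Hence the number of internal nodes at this depth is at most
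\[
i\binom{n-i}{\lfloor (n-i)/2\rfloor}\le\frac{i\,2^{n-i}}{\sqrt{n-i+1}}
\le\frac{i^{3/2}\,2^{n-i}}{\sqrt n},
\]
where we used $i(n-i+1)\ge n$. Summing over $i>f$ proves the claim.
\end{proof}

We will use four classical facts, in which $\Phi$ denotes the standard normal
distribution function.
\begin{enumerate}
\item (Berry--Esseen, see \cite{feller71}.)
Let $Z$ be a sum of independent variables of mean 0, each at most $\beta$ in
absolute value, and let $\sigma^2$ be its variance. Then
$|\Pr(Z<\alpha)-\Phi(\alpha/\sigma)|=O(\beta/\sigma)$ uniformly in $\alpha$.

\item (Hoeffding \cite{hoeffding63}.)
Let $Z$ be a sum of $N$ independent variables, each confined to an interval of
length $\beta$.
Then $\Pr(Z-\Ex Z\ge\lambda)$ and $\Pr(Z-\Ex Z\le-\lambda)$ are both at most
$\exp(-2\lambda^2/(N\beta^2))$ for $\lambda>0$.
The same holds for the sum of a sample drawn without replacement.
Moreover, the expectation of a convex function of such a sum is at most its
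expectation under sampling with replacement.

\item (Dvoretzky--Kiefer--Wolfowitz, Massart \cite{massart90}.)
The empirical distribution function of $g$ independent samples differs somewhere
from the true one by more than $\delta$ with probability at most
$2e^{-2\delta^2g}$.

\item (Erd\H{o}s \cite{erdos63}.)
For every $k\ge1$ there is a tournament on $8^k$ vertices in which, for each set
of at most $k$ vertices, some vertex beats all members of the set.
(A random tournament fails with probability at most
$8^{k^2}(1-2^{-k})^{8^k-k}<1$.)
\end{enumerate}

\section{Lower bounds for the majority function}
\label{sec:lower}

In this section, we show that each tree must read all but $O(T^2)$ variables in
order to be useful.
The \emph{advantage} of a tree is its probability of accepting a uniformly random
input of weight $m$, minus its probability of accepting one of weight $m-1$.
A bag representing $\Maj$ casts at least $(T+1)/2$ votes for 1 on the former
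inputs and at most $(T-1)/2$ on the latter.
Therefore, one of its trees has advantage at least $1/T$.

\begin{lemma}\label{lem:adv}
For an integer $1\le f\le n$, a tree that skips $f$ has advantage at most
$\sqrt{2/(\pi f)}$.
\end{lemma}
\begin{proof}
Add queries so that every path has exactly $n-f$ of them.
There are $\binom{n-f}{m-k}$ leaves at which $m-k$ 1's have been seen.
Each is reached by $\binom fk$ inputs of weight $m$ and by $\binom f{k-1}$ inputs
of weight $m-1$.
Both layers have $\binom nm=\frac12\binom{2m}m$ elements, so the differences of
these numbers sum to 0 over all leaves.
The advantage is therefore at most
\[
\frac1{\binom{2m}m}\sum_k\binom{n-f}{m-k}\left|\binom fk-\binom f{k-1}\right|
=\sum_k\frac{\binom{n-f}{m-k}\binom{f+1}k}{\binom{2m}m}\cdot
\frac{|f+1-2k|}{f+1}.
\]
The right-hand side is $\Ex|Z|/(f+1)$, where $Z$ is the sum of $f+1$ draws without
replacement from $m$ copies of $+1$ and $m$ copies of $-1$.
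By Hoeffding's comparison we may replace the draws by independent signs, for which
\[
\frac{\Ex|Z|}{f+1}=\binom{2a}a4^{-a}\le\frac1{\sqrt{\pi a}},
\qquad a=\Bigl\lfloor\frac{f+1}2\Bigr\rfloor\ge\frac f2. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
For all odd $n$ and $T$,
\[
D(n,T)\ge n-\frac2\pi T^2
\qquad\mbox{and}\qquad
S(n,T)\ge\frac{2^{\,n-\frac2\pi(T+1)^2}}{4T(T+1)\sqrt n}.
\]
\end{theorem}
\begin{proof}
The first bound is immediate from Lemma~\ref{lem:adv}.
For the second, let $f=\lceil\frac2\pi(T+1)^2\rceil$.
If $f>n$ the bound is less than 1, so assume $f\le n$.
Take a tree with advantage at least $1/T$, and let $s$ be its size.
Replace each internal node at depth $n-f$ by a leaf labeled 1.
By Lemma~\ref{lem:adv}, the new tree has advantage at most $1/(T+1)$.
On the other hand, outputs change only from 0 to 1, and on at most $s2^f$ inputs.
Hence
\[
\frac1T\le\frac1{T+1}+\frac{s2^f}{\binom nm},
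\]
and the claim follows from $\binom nm\ge2^n/(2\sqrt n)$.
\end{proof}

Together with Proposition~\ref{prop:prune} for $f=0$, this gives
$S(n,T)=\Theta(2^n/\sqrt n)$ for every constant $T$.

\section{Bag of trees from a list of estimators}
\label{sec:estimators}

In this section, we show how approximate counting can be turned into an exact
majority vote. All of our upper bounds rely on this step.

\begin{definition}
An \emph{estimator} is a decision tree $E$ whose leaves are labeled with real
numbers. Its \emph{error} at $\uvec$ is $E(\uvec)-|\uvec|$.
\end{definition}

Split the $n$ variables into two sets $U$ and $V$, and write an input as
$(\uvec,\vvec)$.
Put $y=m-|\vvec|$, so that $\Maj=[\,|\uvec|\ge y\,]$.
A tree that reads all of $V$ can compare $y$ with an estimate of $|\uvec|$.
A tree that reads all of $U$ knows the error of that estimate and can compensate
for it.

\begin{example}\label{ex:simple}
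Let $E_1,\dots,E_g$ be estimators on $U$ such that, at every $\uvec$, one of them
has error 0.
Take the constant tree 1 and, for each $j$, the pair of trees
\[
[\,E_j(\uvec)\ge y\,],\qquad[\,E_j(\uvec)<|\uvec|\,].
\]
If $|\uvec|\ge y$, every pair casts at least one vote for 1.
If $|\uvec|<y$, every pair casts at most one, and a pair with error 0 casts none.
Thus these $2g+1$ trees represent $\Maj$.
With the constant estimators $0,1,\dots,|U|$ and $|U|\le n/2$, every tree skips
about $T/2$ variables, as in Posobin's construction \cite{posobin17}, which also
splits the variables in two.
\end{example}

An error of exactly 0 is hard to guarantee with few estimators.
We therefore use the estimators only to compare $|\uvec|$ and $y$ on a grid of
mesh $M$, and let other trees compare their remainders modulo $M$.

\begin{lemma}\label{lem:bag}
Let $g$ be even, let $M$ and $R$ be positive integers, and let $E_1,\dots,E_g$ be
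estimators on $U$ of depth at most $d$. Suppose that at every $\uvec$,
\begin{enumerate}
\item[(a)] for each $\alpha\in[-2M,0]$, at least $M$ of the errors lie in
$[\alpha,\alpha+M)$;
\item[(b)] for each $\alpha\in[-M,0]$, the number of errors less than $\alpha$
differs from $g/2$ by at most $R$.
\end{enumerate}
Then $\Maj$ is represented by a bag of $g+2R+2M-1$ trees of depth at most
$\max(|V|+d,|U|)$. If the estimators are oblivious, so are the trees.
\end{lemma}
\begin{proof}
For an integer $k$, define
\[
\Gamma_{\uvec}(k)=\#\{j: E_j(\uvec)<M\lfloor k/M\rfloor\}+(k\bmod M).
\]
We claim that $\Gamma_{\uvec}(|\uvec|)\ge\Gamma_{\uvec}(y)$ if and only if
$|\uvec|\ge y$.
Let $a=M\lfloor|\uvec|/M\rfloor$.
Since $-M<a-|\uvec|\le0$, condition (a) shows that each of the intervals $[a-M,a)$
and $[a,a+M)$ contains at least $M$ of the values $E_j(\uvec)$.
There are three cases.
\begin{itemize}
\item If $a\le y<a+M$, then
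$\Gamma_{\uvec}(|\uvec|)-\Gamma_{\uvec}(y)=|\uvec|-y$.
\item If $y<a$, then $\Gamma_{\uvec}(|\uvec|)-\Gamma_{\uvec}(y)\ge M-(M-1)>0$.
\item If $y\ge a+M$, then
$\Gamma_{\uvec}(|\uvec|)-\Gamma_{\uvec}(y)\le-M+(M-1)<0$.
\end{itemize}
This proves the claim. The bag consists of the following trees.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
tree & index & queries\\
\hline\hline
$[\,E_j(\uvec)\ge M\lfloor y/M\rfloor\,]$ & $1\le j\le g$
 & $V$, then those of $E_j$\\
\hline
$[\,(y\bmod M)<i\,]$ & $1\le i\le M-1$ & $V$\\
\hline
$[\,\Gamma_{\uvec}(|\uvec|)\ge g/2-R+i\,]$ & $0\le i\le 2R+M-1$ & $U$\\
\hline
\end{tabular}
\end{center}
The first two rows cast $g+M-1-\Gamma_{\uvec}(y)$ votes for 1.
By (b) we have $g/2-R\le\Gamma_{\uvec}(|\uvec|)\le g/2+R+M-1$, so the last row
casts $\Gamma_{\uvec}(|\uvec|)-g/2+R+1$ votes for 1. The total is
\[
(g/2+R+M)+\Gamma_{\uvec}(|\uvec|)-\Gamma_{\uvec}(y).
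\]
Since $g/2+R+M$ is the smallest majority of $g+2R+2M-1$ trees, the lemma follows
from the claim.
\end{proof}

When constant factors do not matter, a simpler hypothesis suffices.

\begin{corollary}\label{cor:crude}
Let $M$ be a positive integer, and suppose that among $g$ estimators on $U$ of
depth at most $d$, at least $M$ have an error in $[-M,M]$ at every $\uvec$.
Then the conclusion of Lemma~\ref{lem:bag} holds with at most $14g$ trees.
\end{corollary}
\begin{proof}
Use the $6g$ estimators $E_j+kM$ with $-3\le k\le2$.
If $e\in[-M,M]$ and $\alpha\in[-2M,0]$, then $e+kM\in[\alpha,\alpha+M)$ for one of
these $k$, so (a) holds.
Condition (b) is trivial for $R=3g$, and $12g+2M-1\le14g$ because $M\le g$.
\end{proof}

\section{Majority function on $n$ variables by $O(\sqrt n)$ trees}
\label{sec:main}

\subsection{Basic idea}

We first outline the construction.
An estimator that omits a small random set of $f$ variables has a nearly normal
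error with standard deviation about $\sqrt f/2$.
Among $g$ independent estimators of this kind, about $g\sqrt{2/(\pi f)}$ errors
per unit length fall near 0.
Condition (a) asks for one error per unit length, which suggests
$f\approx\frac2\pi g^2$, in agreement with Theorem~\ref{thm:lower}.

The difficulty is that (a) must hold at every input.
A random list of $g$ estimators misbehaves at a given input with probability
$e^{-\Theta(g)}$, but there are $2^{\Theta(g^2)}$ inputs $\uvec$.
Indeed, Section~\ref{sec:oblivious} shows that no fixed choice of the omitted sets
can work.

We therefore prepare $e^{\Theta(g)}$ candidate lists, so that each input spoils
only $O(g)$ of them, and we identify the candidates with the vertices of a
tournament.
Suppose that $U$ consists of two blocks.
An estimator reads one block completely, and then handles the other block with a
candidate that beats all candidates spoiled by the block it has read.
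If both blocks spoiled the candidates chosen for them, each of the two
candidates would beat the other. Hence at most one choice fails.
As in hat guessing games (see, e.g., \cite{alon20}), no player can ensure its own
success, but the players can ensure that they do not fail together.

\subsection{Details of the construction}

A \emph{list} is a finite sequence of estimators, with repetitions allowed.
For a list $\cE$, let $F_{\cE,\xvec}(\alpha)$ be the fraction of its members whose
error at $\xvec$ is less than $\alpha$.

\begin{definition}
A list $\cE$ is \emph{$(\sigma,\delta)$-normal} if
$|F_{\cE,\xvec}(\alpha)-\Phi(\alpha/\sigma)|\le\delta$ for all inputs $\xvec$ and
all real $\alpha$.
\end{definition}

Long normal lists are easy to obtain.

\begin{lemma}\label{lem:base}
Fix a rational $p\in(0,1)$ and $\delta>0$.
For all large $N$ there is a $(\sigma,\delta)$-normal list of estimators on $N$
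variables, each of depth at most $pN+N^{2/3}$, where $\sigma^2=N(1-p)/(4p)$.
\end{lemma}
\begin{proof}
Let $A$ contain each index independently with probability $p$, and put
\begin{equation}\label{eq:EA}
E_A(\xvec)=\frac N2+\frac1p\sum_{i\in A}\Bigl(x_i-\frac12\Bigr).
\end{equation}
The error is $\sum_{i=1}^N(x_i-\frac12)([\,i\in A\,]/p-1)$.
Its terms are independent, have mean 0, and are at most $1/(2p)$ in absolute value.
Its variance is $\sigma^2$, regardless of $\xvec$.
By the Berry--Esseen theorem, its distribution function is within $O(N^{-1/2})$ of
$\Phi(\cdot/\sigma)$, uniformly in $\xvec$.
Now condition on $|A|\le pN+N^{2/3}$, an event whose probability tends to 1.
All probabilities are rational, so the resulting distribution is the uniform
distribution on a list.
\end{proof}

Given a list $\cE$ and $\delta>0$, a \emph{sublist} is a list $\cS$ whose members
are taken from $\cE$. We call it \emph{good for $\xvec$} if
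$|F_{\cS,\xvec}(\alpha)-F_{\cE,\xvec}(\alpha)|\le\delta$ for all $\alpha$.
The usual sampling argument, as in Newman's theorem \cite{newman91}, gives a
sublist of length $O(N/\delta^2)$ that is good for all $\xvec$.
The next lemma settles for a weaker guarantee and needs only length
$O(\sqrt N/\delta^2)$.

\begin{lemma}\label{lem:hat}
Let $\cE$ be a list of $P$ estimators on $N$ variables, and let $\delta>0$.
Let $r$, $B$, $g$ be positive integers with $B^2\ge\min(N,P\ln P)$ and
$g\ge3rB/\delta^2$.
Then we can assign to each set $Y\subseteq\{0,1\}^N$ with $|Y|\le r$ a sublist
$\cS(Y)$ of length $g$ so that, whenever $\xvec\in Y$ and $\xvec'\in Y'$,
\[
\mbox{$\cS(Y)$ is good for $\xvec'$\quad or\quad $\cS(Y')$ is good for $\xvec$.}
\]
\end{lemma}
\begin{proof}
Let $L=8^{rB}$. Choose sublists $\cS_1,\dots,\cS_L$ of length $g$, drawing all
their members independently and uniformly from $\cE$.
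Let ${\rm Bad}(\xvec)$ be the set of indices $a$ such that $\cS_a$ is not good for
$\xvec$.
By the Dvoretzky--Kiefer--Wolfowitz inequality, each index belongs to
${\rm Bad}(\xvec)$ with probability at most $2e^{-6rB}$, independently of the
others. Hence
\[
\Pr\bigl(|{\rm Bad}(\xvec)|\ge B\bigr)\le(2Le^{-6rB})^B\le e^{-3B^2}.
\]
The set ${\rm Bad}(\xvec)$ depends on $\xvec$ only through the ordering, with
ties, of the $P$ errors at $\xvec$.
The number of orderings that occur is at most $\min(2^N,P^P)\le e^{B^2}$.
We can thus fix the sublists so that $|{\rm Bad}(\xvec)|<B$ for all $\xvec$.

Take Erd\H{o}s's tournament on $\{1,\dots,L\}$ for $k=rB$.
Let $a(Y)$ be a vertex that beats every member of
$\bigcup_{\xvec\in Y}{\rm Bad}(\xvec)$, and put $\cS(Y)=\cS_{a(Y)}$.
If $\cS(Y')$ is not good for $\xvec\in Y$, then $a(Y)$ beats $a(Y')$.
If $\cS(Y)$ is not good for $\xvec'\in Y'$, then $a(Y')$ beats $a(Y)$.
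These cannot both hold.
\end{proof}

This lets us shorten a normal list at the price of using more variables.

\begin{lemma}\label{lem:shorten}
Let $\cE$ be a $(\sigma,\delta_0)$-normal list of $P$ estimators on $N$ variables,
each skipping $f$.
Let $G\ge2$, $B$, $g$ be positive integers with $B^2\ge\min(N,P\ln P)$ and
$g\ge3G^3B$.
Then there is a $(\sigma,\delta_0+2/G)$-normal list of $Gg$ estimators on $GN$
variables, each skipping $f$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:hat} with $r=G$ and $\delta=1/G$.
Divide the input into blocks $\xvec^1,\dots,\xvec^G$ of length $N$, and let
$Y_j=\{\xvec^l:l\ne j\}$.
For $1\le j\le G$ and $1\le i\le g$, the estimator with index $(j,i)$ reads all
blocks except the $j$th.
It then runs the $i$th member of $\cS(Y_j)$ on $\xvec^j$ and adds
$\sum_{l\ne j}|\xvec^l|$ to the result.
It skips $f$, and its error is the error of that member at $\xvec^j$.

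For $j\ne l$ we have $\xvec^l\in Y_j$ and $\xvec^j\in Y_l$.
Hence $\cS(Y_j)$ is good for $\xvec^j$ for all but at most one $j$.
The distribution function of the errors of the new list is thus an average of $G$
distribution functions, at least $G-1$ of which are within $\delta_0+1/G$ of
$\Phi(\cdot/\sigma)$.
\end{proof}

One application of this lemma yields a list whose length has the right order of
magnitude. A second application, which uses the bound $P\ln P$ instead of $N$,
yields the right constant.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is $\gamma>0$ such that, for all odd $n$ and $T$
with $1/\gamma\le T\le\gamma\sqrt n$,
\[
n-\frac2\pi T^2\;\le\;D(n,T)\;\le\;n-\Bigl(\frac2\pi-\varepsilon\Bigr)T^2
\]
and
\[
\frac{2^{\,n-(2/\pi+\varepsilon)T^2}}{\sqrt n}\;\le\;S(n,T)\;\le\;
\frac{2^{\,n-(2/\pi-\varepsilon)T^2}}{\sqrt n}.
\]
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}.
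By Proposition~\ref{prop:prune}, the upper bound on $S$ follows from the upper
bound on $D$ with $\varepsilon/2$ in place of $\varepsilon$.
It remains to bound $D$.

First, we choose the parameters.
Fix $0<\eta<1/100$ and an integer $G\ge\eta^{-3}$.
Asymptotic notation in this proof refers to $T\to\infty$ with $\eta$ and $G$ fixed,
and does not involve $n$. Put
\[
g=2G\Bigl\lfloor\frac{(1-10\eta)T}{2G}\Bigr\rfloor,\qquad
N=\Bigl\lfloor\frac2\pi(1-\eta)^2(G-1)g^2\Bigr\rfloor,\qquad
M=\lceil\eta g\rceil,
\]
and let $\sigma^2=N/(4(G-1))$ and $f=\lfloor N/G-N^{2/3}\rfloor$.
Then $\sigma\sqrt{2\pi}=(1-o(1))(1-\eta)g$, and for large $T$,
\begin{equation}\label{eq:param}
\sigma\sqrt{2\pi}\le(1-\eta)g,\qquad M\le3\eta\sigma,\qquad g/G\le\eta^2M.
\end{equation}

Next, we construct the estimators.
Lemma~\ref{lem:base} with $p=1-1/G$ gives a $(\sigma,1/G)$-normal list on $N$
variables whose members skip $f$.
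Lemma~\ref{lem:shorten} with $B=\lceil\sqrt N\rceil$ turns it into a
$(\sigma,3/G)$-normal list of length $P=3G^4\lceil\sqrt N\rceil=O(T)$ on $GN$
variables.
We apply Lemma~\ref{lem:shorten} to this list with
$B=\lceil\sqrt{P\ln P}\rceil$ and with $g/G$ in place of $g$.
This is allowed for large $T$, since $B=o(T)$.
The result is a $(\sigma,5/G)$-normal list of $g$ estimators on $G^2N$ variables,
each skipping $f$.

We now verify the hypotheses of Lemma~\ref{lem:bag}.
By (\ref{eq:param}), the normal density with variance $\sigma^2$ is at least
$(1-18\eta^2)/((1-\eta)g)$ on $[-2M,M]$.
The number of errors in an interval as in (a) is therefore at least
\[
\frac{1-18\eta^2}{1-\eta}\,M-\frac{10g}G\;\ge\;(1+\eta-28\eta^2)M\;\ge\;M.
\]
For $\alpha\in[-M,0]$, the fraction of errors less than $\alpha$ differs from $1/2$
by at most $M/(\sigma\sqrt{2\pi})+5/G\le2\eta$. Hence (b) holds with $R=2M$.

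Finally, suppose that $T^2\le n/(2G^3)$.
Then $G^2N+f\le2G^3T^2\le n$, so we can take $U$ to be a set of $G^2N$ variables,
and $|U|\le n-f$.
Lemma~\ref{lem:bag} gives a bag of $g+6M-1$ trees of depth at most $n-f$.
For large $T$ we have $g+6M-1\le T$, and
\[
f=(1-o(1))\,(1-\eta)^2(1-10\eta)^2\Bigl(1-\frac1G\Bigr)\frac2\pi T^2 .
\]
Choosing first $\eta$ and then $\gamma$ small enough completes the proof.
\end{proof}

In the construction above an estimator reads most of $U$.
By spending a larger constant factor on the number of trees, we can make it read
only a small part of $U$.

\begin{theorem}\label{thm:half}
Fix $\rho\in(1/2,1)$. The least $T$ with $D(n,T)\le\rho n$ and the least $T$ with
$S(n,T)\le2^{\rho n}$ are both $\Theta(\sqrt n)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} gives the lower bounds.
A tree of depth $d$ has fewer than $2^{d+1}$ nodes.
It therefore suffices to construct, for each fixed $\varepsilon>0$ and large $n$,
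a bag of $O(\sqrt n)$ trees of depth at most $(1/2+\varepsilon)n$.

Fix $b=2^k$ with $k\ge1$ and $(k+2)/b\le\varepsilon$.
Let $U$ consist of $b$ blocks $\xvec^1,\dots,\xvec^b$ of length
$N=\lfloor n/(2b)\rfloor$.
Take the list of Lemma~\ref{lem:base} for $p=1/b$ and $\delta=1/(16b)$, and fix
$\lambda>0$ with $2\Phi(-\lambda)\le1/(4b)$. Put
\[
M=\lceil b\lambda\sigma\rceil,\qquad
g=\max\bigl(2M,\,3\lceil\sqrt N\rceil/\delta^2\bigr),
\]
both of which are $O(\sqrt n)$, and apply Lemma~\ref{lem:hat} with $r=1$.
In a sublist that is good for $\xvec$, the fraction of errors at $\xvec$ outside
$[-\lambda\sigma,\lambda\sigma]$ is at most $2\Phi(-\lambda)+4\delta\le1/(2b)$.

Say that block $j$ \emph{serves} block $l$ if $\cS(\{\xvec^j\})$ is good for
$\xvec^l$.
Of any two blocks, one serves the other.
So among any $q$ blocks, one serves at least $(q-1)/2$ of the rest.
Select such a block, discard it together with those it serves, and repeat.
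Starting from $q=2^k$, this ends within $k$ steps.
Thus, for every input there are a set $I$ of at most $k$ blocks and a map $\psi$
from the other blocks to $I$ such that $\psi(l)$ serves $l$ for all $l\notin I$.

There are at most $b^b$ possible pairs $(I,\psi)$.
For each of them, and for each $1\le i\le g$, we form an estimator on $U$.
It counts the 1's in the blocks of $I$ exactly, estimates every other block $l$ by
the $i$th member of $\cS(\{\xvec^{\psi(l)}\})$, and adds the results.
For large $n$ its depth is at most $kN+b(pN+N^{2/3})\le(k+2)N\le\varepsilon n/2$.

For the pair $(I,\psi)$ that fits the input, at least $g/2\ge M$ values of $i$ give
an error of at most $\lambda\sigma$ in absolute value on every block, and hence a
total error in $[-M,M]$.
Corollary~\ref{cor:crude} now gives a bag of at most $14b^bg=O(\sqrt n)$ trees.
Since $|U|\le n/2$ and $|V|\le n/2+b$, their depth is at most
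$(1/2+\varepsilon)n$ for large $n$.
\end{proof}

\section{Reducing a general bag to few trees without errors}
\label{sec:general}

A bag of $n$ trees with at most $s$ leaves each can be merged into one tree with at
most $s^n$ leaves.
The preceding results determine how much is gained by keeping $T$ trees instead of
one.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item[(i)] Let $\varepsilon$, $n$, $T$ be as in Theorem~\ref{thm:main}.
Every bag of $n$ trees with at most $s$ leaves each is equivalent to a bag of $T$
trees with at most $s^{\,n-(2/\pi-\varepsilon)T^2}$ leaves each.
\item[(ii)] For every odd $n$ and every $s=2^\ell$ with $\ell\ge1$, there is a bag
of $n$ trees with $s$ leaves each such that every equivalent bag of $T$ trees
contains a tree whose number of leaves is at least
\[
\frac{s^{\,n-\frac2\pi(T+1)^2-1}}{2T(T+1)\sqrt n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
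For (i), take a bag of $T$ trees of depth at most $D(n,T)$ for $\Maj$, and replace
every query of $x_i$ by a copy of the $i$th given tree.
Each resulting tree has at most $s^{D(n,T)}$ leaves.

For (ii), we use the standard device of composing with parity.
Let the $i$th tree compute the parity of its own group of $\ell$ variables.
Define the advantage as in Section~\ref{sec:lower}, using the uniform distributions
on the inputs with exactly $m$ and exactly $m-1$ odd groups.
Each of these two sets has $\binom nm(s/2)^n$ elements.
An equivalent bag contains a tree with advantage at least $1/T$; let $\Lambda$ be
its number of leaves.
Put $f=\lceil\frac2\pi(T+1)^2\rceil$. As before, we may assume $f\le n$.
End each path in a leaf labeled 1 as soon as $n-f$ groups have been read
completely.

The shortened tree can be simulated from the vector of the $n$ parities.
A query that completes a group is answered by looking up the parity of that group,
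and any other query is answered by a fair coin.
For each outcome of the coins this is a tree on the parities that skips $f$.
By Lemma~\ref{lem:adv}, the shortened tree has advantage at most $1/(T+1)$.
There are at most $\Lambda$ new leaves, and each is reached by at most $s^f$ inputs.
Hence
\[
\frac1T\le\frac1{T+1}+\frac{\Lambda s^f}{\binom nm(s/2)^n},
\]
which gives the stated bound.
\end{proof}

\section{Bags of oblivious trees}
\label{sec:oblivious}

A bag of oblivious trees of depth at most $d$ is the same as a majority gate over
arbitrary gates of fan-in at most $d$.
In this section, we show that such bags obey a different trade-off.

\begin{theorem}\label{thm:oblivious}
For all odd $n$ and $T$ we have $n-D^{\rm obl}(n,T)=O(T^{3/2})$.
If $T$ exceeds an absolute constant and $T\le n^{2/3}$, then
$n-D^{\rm obl}(n,T)=\Theta(T^{3/2})$.
For fixed $\rho\in(1/2,1)$, the least $T$ with $D^{\rm obl}(n,T)\le\rho n$ is
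$\Theta(n^{2/3})$.
\end{theorem}
\begin{proof}
First, we give the construction.
Fix $p\in(0,1/2)$, let $|U|=N$, and put $M=\lceil N^{2/3}/p\rceil$.
Draw $2M$ independent estimators $E_A$ as in (\ref{eq:EA}).
By Hoeffding's inequality, each has an error outside $[-M,M]$ at a given input with
probability at most $2e^{-8p^2M^2/N}$.
The probability that, at some input, this happens to at least $M$ of them is at
most
\[
2^N\,2^{2M}\bigl(2e^{-8p^2M^2/N}\bigr)^M\le2^N8^Me^{-8N}=o(1).
\]
With probability $1-o(1)$, all the sets $A$ also have size at most $2pN$.
For large $N$, Corollary~\ref{cor:crude} thus gives a bag of $O(N^{2/3})$ oblivious
trees of depth at most $\max(n-(1-2p)N,\,N)$.
For the second statement, take $p=1/4$ and $N=\lfloor cT^{3/2}\rfloor$ with a small
constant $c>0$. For the third, take $N=m-1$ and $p<\rho-1/2$.

It remains to prove the first statement, which implies the other lower bounds.
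Suppose that each tree ignores a set of $f$ variables. We may assume $f\ge72T$.
A random set $U$ of $m-1$ variables meets a given set of size $f$ in at least $f/3$
elements on average, and so in fewer than $f/4$ elements with probability at most
$e^{-f/72}<1/T$.
We can therefore fix $U$, and sets $A_1,\dots,A_T\subseteq U$ of size
$a=\lceil f/4\rceil$, such that the $j$th tree ignores $A_j$.

We next define a distribution on inputs that is adapted to these sets.
Let $z_1,\dots,z_T$ be independent normal variables with mean 0 and variance $1/T$.
For $i\in U$ put
\[
\theta_i=\sum_{j:\,i\in A_j}z_j,\qquad p_i=\frac1{1+e^{-\theta_i}},\qquad
w_i=p_i(1-p_i).
\]
Given the $z_j$, set $u_i=1$ with probability $p_i$, independently.
Complete $\uvec$ to an input of weight $m$, and to one of weight $m-1$, by assigning
a string of the form $1\cdots10\cdots0$ to the remaining $m$ variables.
As in Section~\ref{sec:lower}, some tree, say the $j$th, has advantage at least
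$1/T$ between these two random inputs.

For a function $Q$ on the integers, write $\Delta Q(k)=Q(k)-Q(k-1)$ and
$\|Q\|=\sum_k|Q(k)|$.
Condition on all $z_l$ with $l\ne j$.
Then $Z=\sum_{i\in A_j}u_i$ is independent of the coordinates of $\uvec$ outside
$A_j$.
Given these coordinates, the outputs of the tree on the two inputs are the values
of one function at $Z$ and at $Z+1$.
Hence, if $Q$ denotes the conditional law of $Z$,
\begin{equation}\label{eq:advQ}
\frac1T\le\Ex\|\Delta Q\|.
\end{equation}

To bound $\|\Delta Q\|$, write $Q=\int\varphi(z)P_z\,dz$, where $\varphi$ is the
density of $z_j$ and $P_z$ is the law of $Z$ given also $z_j=z$.
Let $P_z^{(i)}$ be the corresponding law of $Z-u_i$, and put
$\kappa=\sum_{i\in A_j}w_i$.
For $i\in A_j$ we have $P_z=P_z^{(i)}-p_i\Delta P_z^{(i)}$ and
$\partial p_i/\partial z=w_i$.
It follows that
$\partial P_z/\partial z=-\sum_{i\in A_j}w_i\Delta P_z^{(i)}$, and therefore
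\begin{equation}\label{eq:identity}
\Delta P_z=-\frac1\kappa\,\frac{\partial P_z}{\partial z}
-\sum_{i\in A_j}\frac{w_ip_i}\kappa\,\Delta^2P_z^{(i)}.
\end{equation}

We claim that $\|\Delta^2P_z^{(i)}\|=O(1/\kappa)$.
This is trivial for $\kappa\le2$.
Otherwise, since every summand of $Z-u_i$ has variance at most $1/4$, we can split
these summands into two groups of variance at least $\kappa/4$ each.
Let $P'$ and $P''$ be the laws of the two group sums.
They are unimodal, being convolutions of log-concave sequences, and their largest
values are $O(\kappa^{-1/2})$ by the Berry--Esseen theorem.
Thus $\|\Delta P'\|$ and $\|\Delta P''\|$ are $O(\kappa^{-1/2})$.
The claim follows because $\Delta^2P_z^{(i)}$ is the convolution of $\Delta P'$ and
$\Delta P''$.

Now multiply (\ref{eq:identity}) by $\varphi$ and integrate, treating the first term
by parts.
The boundary terms vanish because $1/\kappa$ grows at most exponentially in $|z|$.
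Using $|\varphi'|=T|z|\varphi$ and $|\partial\kappa/\partial z|\le\kappa$, and then
averaging over the other $z_l$, we obtain
\[
\Ex\|\Delta Q\|\le\Ex\,\frac{T|z_j|+O(1)}\kappa .
\]
By convexity, $\kappa^{-2}\le a^{-3}\sum_{i\in A_j}w_i^{-2}$.
Moreover, $1/w_i\le4e^{|\theta_i|}$, and $\theta_i$ is normal with mean 0 and
variance at most 1. Hence $\Ex\,\kappa^{-2}=O(a^{-2})$.
Since $\Ex(Tz_j)^2=T$, the Cauchy--Schwarz inequality gives
$\Ex\|\Delta Q\|=O(\sqrt T/a)$.
Together with (\ref{eq:advQ}), this shows that $f\le4a=O(T^{3/2})$.
\end{proof}

\section{Concluding remarks}

In this paper, we determined the trade-off between the number of trees and their
size for $T=o(\sqrt n)$.
Keeping $T$ trees lowers the exponent of the size by $(2/\pi+o(1))T^2$, both for the
majority function and, in the worst case, for a general bag.
Our constructions are probabilistic, and it would be of interest to make them
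explicit.

Our results do not determine the optimal size once $T$ is a large multiple of
$\sqrt n$.
In particular, we do not know whether Theorem~\ref{thm:half} extends to $\rho<1/2$.
Such an extension would need a different kind of bag, for the following reason.
Every bag obtained from Lemma~\ref{lem:bag} casts exactly $(T+1)/2$ votes for 1 on
all inputs of weight $m$.
A lemma of Heged\H{u}s, which is also the tool used in \cite{hrubes19}, states that
for a prime $q\le\min(k,n-q,n-k)$, a polynomial over $\mathbb{F}_q$ of degree less
than $q$ that vanishes on all inputs of weight $k$ also vanishes on those of weight
$k\pm q$ (see \cite[Lemma~1.1]{srinivasan23}).
Suppose that a bag with this property has depth less than a prime $q<m$.
Then, on inputs of weight $m-q$, its number of votes for 1 falls short of $(T+1)/2$
by a positive multiple of $q$, so that $T\ge2q-1$.
Since $q$ can be taken to be $(1/2-o(1))n$, such bags with $O(\sqrt n)$ trees have
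depth at least $(1/2-o(1))n$.
Whether bags of $O(\sqrt n)$ trees without this property can do better is left as an
open problem.

\end{document}
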